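# Minimizing a Separable Convex Function on Uniform Machines with Equal Processing Times and Preemptions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ jobs of equal length, all available at time zero, which are processed with preemptions on $m$ uniform machines. The objective is $\sum f_j(C_j)$, where the functions $f_j$ are convex and non-decreasing and every difference $f_i-f_j$ is monotonic. Kravchenko and Werner reduced this problem to the minimization of a separable convex function under linear constraints, and deduced that $Q \mid p_j=p,\text{pmtn} \mid \sum T_j$ and $Q \mid p_j=p,\text{pmtn} \mid \sum w_jC_j$ are polynomially solvable. We give a short proof of their theorem. The program has $n$ variables and $2n+1$ constraints, and a schedule is obtained from any of its solutions by at most $n-1$ swaps. The reduction is proved from first principles, without network flows or open shop scheduling.

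**Keywords:** uniform machines, equal processing times, preemptions, linear programming, polynomial algorithm

# 1 Introduction

Jobs $J_1,\ldots,J_n$ are available at time zero, and each of them requires $p$ units of work. Machine $M_q$, $q=1,\ldots,m$, performs $s_q$ units of work per time unit. The numbers $p$ and $s_q$ are positive integers. At any moment, a machine works on at most one job and a job occupies at most one machine. A job may be interrupted finitely often and continued on any machine. If $J_j$ is completed at time $C_j$, it incurs the cost $f_j(C_j)$. Throughout the paper, the functions $f_j:[0,\infty)\to\mathbb R$ are convex and non-decreasing, and all differences $f_i-f_j$ are monotonic. The problem of minimizing the total cost is denoted by $Q \mid p_j=p,\text{pmtn} \mid \sum f_j$. Two special cases are the total tardiness $\sum T_j$, where $T_j=\max\{0,C_j-d_j\}$, and the total weighted completion time $\sum w_jC_j$. Here the due dates $d_j$ and the weights $w_j$ are non-negative integers.

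The main theorem of Kravchenko and Werner [7] says that this problem is equivalent to minimizing a separable convex function under linear constraints, and that both special cases are polynomially solvable. Their proof cuts the time axis at the $z$ break points of the cost functions and gives each job a separate completion time in every resulting interval. This leads to $O(mn^2z)$ variables. A solution is turned into a schedule by the theorem on preemptive open shops, and chains of swaps reconcile the several completion times of a job. Their algorithm ends with a network flow computation.

The same authors [8] later treated release dates and deadlines for a prescribed order of the completion times, using $O(mn^3)$ variables. For the present problem, one can also let the interval end points vary in the program of Lawler and Labetoulle [9]. This gives $O(mn^2)$ variables, but it still relies on the open shop theorem and hence on bipartite matchings. Prot, Bellenguez-Morineau and Lahlou [12] obtain $O(mn)$ variables from a structure theorem, which they prove for identical machines only.

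The proof below uses one variable per job, and its main step is an application of the intermediate value theorem. Its ingredients have the following origins.

- The ordering argument in Statement 1 is that of [7].
- The necessary conditions (2.3) and the staircase pattern in the proof of Theorem 2 come from the classical analysis of $Q \mid \text{pmtn} \mid \sum C_j$, which goes back to Gonzalez [2]. See [3, 10] for extensions with deadlines.
- Changing from one sequence of machines to another at a suitably chosen time is a device of Gonzalez and Sahni [4]. Moving surplus between two coordinates at a time is the standard argument for majorization [5].

Deadline feasibility on uniform machines is well understood even for arbitrary processing times [1, 13], and Theorem 2 could also be derived from the flow model of [1]. Our contribution is the resulting small program for the problem of [7], together with a direct proof that needs none of this theory.

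Paper [7] also contains two NP-hardness claims for other problems. They are independent of its main theorem and are not treated here. A counterexample to their proofs is given in [11].

Section 2 proves the reduction, and Section 3 derives the polynomial algorithms. These two sections form the complete proof. Section 4 is a supplement showing that the correctness of the larger program of [7] follows as well. Section 5 contains some final remarks.

# 2 Problem $Q \mid p_j=p,\text{pmtn} \mid \sum f_j$

Let $s_1\ge\cdots\ge s_m$. For $q>m$, we add dummy machines $M_q$ with $s_q=0$. A job placed on a dummy machine is simply waiting.

Number the jobs by non-increasing values of $f_j(np)-f_j(0)$. For $i<j$, the monotonic function $f_i-f_j$ is then at least as large at $np$ as at $0$, so it is non-decreasing on $[0,np]$.

**Statement 1** *Every feasible schedule can be replaced, without increasing its cost, by one with*

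$$C_1\le C_2\le\cdots\le C_n\le np .$$

**Proof:** Cut out all periods in which no work is done. This delays no job, and since $s_m\ge1$, the schedule now ends by time $np$. If $C_j>C_{j+1}$, interchange the names of $J_j$ and $J_{j+1}$, which have the same length. The cost changes by

$$(f_j-f_{j+1})(C_{j+1})-(f_j-f_{j+1})(C_j)\le0 .$$

Finitely many such steps sort the completion times. □

Consider the following program, in which $x_j$ serves as a deadline for job $J_j$.

Minimize

$$\sum_{j=1}^n f_j(x_j) \tag{2.1}$$

subject to

$$0\le x_1\le x_2\le\cdots\le x_n\le np, \tag{2.2}$$

$$s_1x_k+s_2x_{k-1}+\cdots+s_kx_1\ge kp,\qquad k=1,\ldots,n. \tag{2.3}$$

**Theorem 1** *If a feasible schedule satisfies $C_1\le\cdots\le C_n\le np$, then $x=(C_1,\ldots,C_n)$ satisfies (2.2) and (2.3).*

**Proof:** Only (2.3) needs a proof. Fix $k$, and let $u(t)$ be the number of jobs among $J_1,\ldots,J_k$ that are unfinished at time $t$. These jobs are processed at a total speed of at most $s_1+\cdots+s_{u(t)}$. For $q\le k$, the term $s_q$ occurs in this sum exactly when $t<C_{k+1-q}$. Integration over $t\ge0$ gives $kp\le\sum_{q=1}^k s_qC_{k+1-q}$. □

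**Theorem 2** *If $x$ satisfies (2.2) and (2.3), then there is a feasible schedule with $C_j\le x_j$ for all $j$.*

**Proof:** Call an assignment of jobs to machines over time *admissible* if no job and no machine is used twice at the same moment, and each job $J_j$ is assigned only within $[0,x_j)$. Let $a_j$ denote the work that $J_j$ receives in the current assignment. It suffices to achieve $a_j\ge p$ for all $j$, since each job can then be stopped once it has received $p$.

*The staircase.* Put $x_0=0$. During $[x_{i-1},x_i)$, $i=1,\ldots,n$, assign $J_i,J_{i+1},\ldots,J_n$ to $M_1,M_2,\ldots,M_{n+1-i}$, in this order. This is admissible. The jobs $J_1,\ldots,J_k$ use only the machines $M_q$ with $q\le k$, and they occupy $M_q$ exactly during $[0,x_{k+1-q})$. Hence (2.3) says that

$$a_1+\cdots+a_k\ge kp,\qquad k=1,\ldots,n. \tag{2.4}$$

*A swap.* Suppose that $i<k$ and $a_i>p>a_k$. For $t\in[0,x_i]$, let $J_i$ and $J_k$ change places throughout $[0,t)$. The result is admissible because $t\le x_i\le x_k$. The sum $a_i+a_k$ and all other jobs are unaffected. The work $g(t)$ received by $J_i$ after the change is continuous in $t$. We have $g(0)=a_i>p$. We also have $g(x_i)\le a_k<p$, since for $t=x_i$ job $J_i$ holds only former pieces of $J_k$. So we can choose $t$ such that $J_i$ receives exactly $p$.

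*The sequence of swaps.* For $k=1,\ldots,n$ in turn, do the following: while $a_k<p$, choose $i<k$ with $a_i>p$ and perform this swap. Such an index $i$ exists, because all previous swaps were among $J_1,\ldots,J_k$ and so (2.4) still holds for the current $k$.

Each swap leaves a job $J_i$, $i<n$, with exactly $p$, and this job takes part in no further swap. Thus there are at most $n-1$ swaps in total. After stage $k$ we have $a_k\ge p$, and a later swap can change $a_k$ only to $p$. At the end, therefore, $a_j\ge p$ holds for all $j$. □

**Theorem 3** *Problem $Q \mid p_j=p,\text{pmtn} \mid \sum f_j$, with convex non-decreasing functions $f_j$ and monotonic differences $f_i-f_j$, has the same optimal value as the separable convex program (2.1)–(2.3). Applied to an optimal solution of the program, the construction of Theorem 2 gives an optimal schedule.*

**Proof:** The feasible region is compact and contains $(np,\ldots,np)$. Convex non-decreasing functions on $[0,\infty)$ are continuous, so an optimal solution $x$ exists. By Statement 1 and Theorem 1, no schedule costs less than $\sum f_j(x_j)$. Since the $f_j$ are non-decreasing, the schedule of Theorem 2 costs at most this value. □

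The scheduling problem is therefore solved in two steps:

1. Sort the machines and the jobs, and find an optimal solution $x$ of (2.1)–(2.3).
2. Build the staircase for $x$, perform the swaps, and delete the surplus work.

**Example 1.** Let $n=3$, $m=2$, $s_1=2$, $s_2=1$, $p=16$ and $x=(10,12,18)$. Conditions (2.3) read $20\ge16$, $34\ge32$ and $48\ge48$. The staircase gives $(a_1,a_2,a_3)=(20,14,14)$. Swapping $J_1$ and $J_2$ in $[0,4)$ gives $(16,18,14)$. Swapping $J_2$ and $J_3$ in $[0,1)$ then gives $(16,16,16)$ and the following schedule.

| | $[0,1)$ | $[1,4)$ | $[4,10)$ | $[10,12)$ | $[12,18)$ |
|---|---|---|---|---|---|
| $M_1$ | $J_3$ | $J_2$ | $J_1$ | $J_2$ | $J_3$ |
| $M_2$ | $J_1$ | $J_1$ | $J_2$ | $J_3$ | idle |

# 3 Polynomial algorithms for problems $Q \mid p_j=p,\text{pmtn} \mid \sum T_j$ and $Q \mid p_j=p,\text{pmtn} \mid \sum w_jC_j$

Step 2 does not depend on the cost functions. We first check that it takes polynomial time.

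**Statement 2** *For a rational solution $x$ of (2.2) and (2.3), Step 2 needs $O(n^2)$ arithmetic operations on numbers whose length is polynomial in that of $x$, $p$ and the speeds.*

**Proof:** The points $x_j$ and the swap times divide $[0,x_n)$ into fewer than $2n$ intervals. For each interval, store the machine of every job. On each interval, $g$ is linear with an integer slope of absolute value at most $s_1$. One scan finds the smallest $t$ with $g(t)=p$, so a swap takes $O(n)$ operations. The staircase and the final deletions take $O(n^2)$ operations.

If all current division points are multiples of $1/D$ for an integer $D$, then so are the values of $g$ at these points. The new point $t$ is then a multiple of $1/(D\sigma)$, where $\sigma\in\{1,\ldots,s_1\}$ is the absolute value of the slope just before $t$. Hence all swaps together multiply the common denominator by at most $s_1^{n-1}$. The stopping time of a job needs one further factor of at most $s_1$. As all times lie in $[0,np]$, their lengths are polynomial. □

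The only external result we use is that a feasible and bounded linear program with rational data has a rational optimal solution which can be found in polynomial time [6].

**Theorem 4** *Problems $Q \mid p_j=p,\text{pmtn} \mid \sum T_j$ and $Q \mid p_j=p,\text{pmtn} \mid \sum w_jC_j$, with non-negative integer due dates and weights, can be solved in polynomial time.*

**Proof:** For the first problem, let $d_1\le\cdots\le d_n$ and $f_j(t)=\max\{0,t-d_j\}$. These functions are convex and non-decreasing. For $i<j$, the difference $f_i-f_j$ has slope $1$ between $d_i$ and $d_j$ and slope $0$ elsewhere, so it is non-decreasing. Step 1 amounts to minimizing $\sum y_j$ subject to (2.2), (2.3) and

$$y_j\ge0,\qquad y_j\ge x_j-d_j,\qquad j=1,\ldots,n.$$

This is a linear program with $2n$ variables.

For the second problem, let $w_1\ge\cdots\ge w_n$ and $f_j(t)=w_jt$. The assumptions on the $f_j$ hold again, and (2.1)–(2.3) is itself a linear program. In both cases, Theorem 3 and Statement 2 complete the proof. □

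# 4 The program of Kravchenko and Werner

Theorems 1 and 2 of [7] are phrased in terms of a larger program. We show that they also follow from Section 2.

Fix points $0=b_0\le b_1\le\cdots\le b_{z+1}=np$. The program has variables

$$b_i=C_0^i\le C_1^i\le\cdots\le C_{n+1}^i=b_{i+1},\qquad i=0,\ldots,z,$$

and a non-negative amount of work for every job, machine and interval $[C_{l-1}^i,C_l^i]$, $l=1,\ldots,n+1$. Its constraints are:

- (a) every job receives $p$ in total;
- (b) in each interval, no job and no machine is busy for longer than the length of the interval;
- (c) job $J_j$ receives nothing in $[C_{l-1}^i,C_l^i]$ if $l>j$.

The objective function is

$$F=\sum_{j=1}^n\Big(f_j(0)+\sum_{i=0}^z\big(f_j(C_j^i)-f_j(b_i)\big)\Big).$$

In [7], condition (c) is part of the definition of $C_j^i$, but it is listed as a constraint only for total tardiness. Also, the printed index ranges for (b) omit the first interval. Both conditions are needed in the form given here.

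**Theorem 5** *Every feasible schedule with $C_1\le\cdots\le C_n\le np$ yields a feasible solution of this program whose value $F$ equals the cost of the schedule. Conversely, every feasible solution with value $F$ yields a feasible schedule within $[0,np]$ of cost at most $F$, and a feasible schedule, possibly ending later, of cost exactly $F$.*

**Proof:** Given the schedule, let $C_j^i$ be the point of $[b_i,b_{i+1}]$ nearest to $C_j$, and read off the amounts of work. All constraints hold, and the $j$-th term of $F$ telescopes to $f_j(C_j)$.

Given a feasible solution, put $x_j=\sum_i(C_j^i-b_i)$ for $j=0,\ldots,n$. Then (2.2) holds. Fix $k$. By (c), the jobs $J_1,\ldots,J_k$ receive work only in intervals $[C_{l-1}^i,C_l^i]$ with $l\le k$, and in such an interval only $J_l,\ldots,J_k$ do so. Let its length be $\Delta$. By (b), these jobs use each machine for at most $\Delta$ time units and all machines together for at most $(k+1-l)\Delta$. So they receive at most $(s_1+\cdots+s_{k+1-l})\Delta$. Summing over $i$ and $l$, we get

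$$kp\le\sum_{l=1}^k(s_1+\cdots+s_{k+1-l})(x_l-x_{l-1})=\sum_{q=1}^k s_qx_{k+1-q},$$

which is (2.3).

The interval $[0,x_j]$ is obtained by moving the intervals $[b_i,C_j^i]$ to the left until they meet. Moving an interval to the left does not increase the increment of a convex function over it. Hence $\sum f_j(x_j)\le F$, and Theorem 2 gives a schedule within $[0,np]$ of cost at most $F$.

If the cost is smaller than $F$, then some $f_j$ is not constant and is therefore unbounded. By continuity, delaying the whole schedule by a suitable amount makes the cost equal to $F$. □

# 5 Concluding Remarks

For equal-length jobs available at time zero, the $n$ inequalities (2.3) decide whether ordered deadlines can be met on uniform machines with preemptions. Together with an interchange argument, this gives the reduction and both polynomial algorithms of [7].

In Section 2, convexity serves only to make the objective function convex and continuous. The equivalence in Theorem 3 therefore holds for all continuous non-decreasing functions $f_j$ with monotonic differences, although the program need not then be convex. For general cost functions, the time needed to solve the program depends on how they are given. The swap uses the common release time, so the proof does not cover the more general setting of [8].
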